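\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vi}{\varphi}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Approximate controllability of the Schr\"odinger--Poisson equation with compactly supported controls is decided by the sign of the interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equation $iu_t=-\Delta u+\alpha(x)u+\kappa(G*|u|^2)u+f$ in $\R^d$, $d\le3$, for $H^1$ states of finite variance. Here $G$ is the Coulomb kernel, $\alpha$ is Lipschitz, $\kappa\neq0$, and the control $f$ acts in a nonempty open set $\omega$. For bounded $\omega$ and any prescribed time, we prove that the equation is globally approximately controllable in $L^2(\langle x\rangle dx)$ if and only if the interaction is attractive. In the repulsive case controllability fails for arbitrarily small data, although it holds for the free linear equation. On the line we settle the problem for every $\omega$, both in the weighted norm and in $L^2$: controllability holds if and only if the interaction is attractive or $\omega$ is unbounded in both directions. The negative results come from a priori bounds that do not depend on the control.

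\bigskip
Keywords: Schr\"odinger--Poisson equation; approximate controllability; return method; universal bounds.

\bigskip
AMS Subject Classification: 93B05, 35Q55, 81Q93.
\end{abstract}

\section{Introduction}

We consider the controlled Schr\"odinger--Poisson equation
\begin{align}
&iu_t=-\Delta u+\alpha(x)u+\kappa\,(G*|u|^2)\,u+f(t,x),\qquad x\in\R^d,\ t\in(0,T),\label{eq}\\
&u(0,x)=u_0(x),\label{ini}
\end{align}
for $d=1,2,3$, with states in $\Sigma=\{\phi\in H^1(\R^d):x\phi\in L^2\}$. The kernel $G$ is the fundamental solution of $-\Delta$, namely $-|x|/2$, $-(2\pi)^{-1}\log|x|$ or $(4\pi|x|)^{-1}$. The potential $\alpha$ is real and globally Lipschitz, so constant electric fields are allowed. The interaction is \emph{repulsive} if $\kappa>0$ and \emph{attractive} if $\kappa<0$. The one dimensional semiconductor model with impurity profile $\mathcal D$ has $\kappa=2$ and $\alpha=|x|*\mathcal D$. The attractive equation describes self--gravitating matter.

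A nonempty open set $\omega\subset\R^d$ is fixed, and a \emph{control} is a function $f\in L^2(0,T;\Sigma)$ vanishing outside $\omega$. Put $\mu(x)=(1+|x|^2)^{1/2}$ and $L^2_\mu=L^2(\mu\,dx)$. For $E=L^2$ or $L^2_\mu$, we call \eqref{eq} \emph{approximately controllable in $E$ in time $T$} if, for all $u_0,u_T\in\Sigma$ and $\eps>0$, some control gives $\|u(T)-u_T\|_E<\eps$. There is no restriction on the size of the states or of the control.

Our starting point is the work of De Leo, S\'anchez Fern\'andez de la Vega and Rial \cite{DSR} on the line. They obtain exact controllability of small states when $\omega$ is the exterior of an interval. For compactly supported controls they give negative results on exact controllability of the linear equation, in the spirit of \cite{ILT}. This leaves open what a compactly supported control can achieve in the nonlinear model. Linear theory suggests that it achieves everything up to a small error: for $\kappa=0$ and $\alpha=0$, duality and Holmgren's theorem give approximate controllability from any open set in any time. In \cite{DSR} the part of the Coulomb potential proportional to the total charge is absorbed in the fixed function $\alpha$. We keep the full kernel, because a control changes the charge.

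Large data results for local nonlinearities were obtained in large time on compact manifolds in \cite{DGL,L1}; see the survey \cite{L2}. Recently Niu and Xiang \cite{NX} proved small--time global exact controllability of the cubic equation on the circle, for both signs of the nonlinearity. Lipschitz and logarithmic nonlinearities are treated in \cite{ZL}. For controls entering as potentials we refer to \cite{BP,BCP} and, for a Schr\"odinger--Poisson system in a bounded domain, to \cite{MPS}.

We show that in the whole space the answer depends on the sign. Let $\kappa\ne0$ and let $T>0$ be arbitrary.
\begin{itemize}
\item \emph{If $\omega$ is bounded and $d\le3$, then \eqref{eq} is approximately controllable in $L^2_\mu$ in time $T$ if and only if $\kappa<0$.}
\item \emph{If $d=1$ and $\omega$ is arbitrary, then \eqref{eq} is approximately controllable in time $T$, in $L^2$ or equivalently in $L^2_\mu$, if and only if $\kappa<0$ or $\omega$ is unbounded both above and below.}
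\end{itemize}
Thus the semiconductor model is not even approximately controllable from a bounded interval. The failure occurs for the data $\eps\mu^{-3}$, however small $\eps>0$ is. We know of no earlier Schr\"odinger equation with a localized additive control whose approximate controllability is destroyed by the nonlinearity.

For the positive results we hold a large charge inside $\omega$ for a short time. Its field drives almost all of the state through $\omega$, where it can be removed. This is an instance of Coron's return method \cite{Co}, close to its use for the Vlasov--Poisson system by Glass and by Glass and Han-Kwan \cite{G,GH}. Large auxiliary packets also appear in \cite{NX}, and transport by strong potentials in \cite{BP}.

The negative results are the harder part. Cancelling a distant state by linear means requires a very large auxiliary wave, and under repulsion part of such a wave escapes. On the line, for $\omega\subset(-\infty,0)$, we prove that every controlled solution satisfies
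\begin{equation}\label{universal}
\sup_{0\le t\le T}\int_1^\infty|u(t,x)|^2dx\le C\big(\kappa,T,\|\alpha'\|_{L^\infty},\|u(0)\|_{L^2},\|u(T)\|_{L^2}\big).
\end{equation}
Bounds independent of the boundary data go back to Keller and Osserman \cite{K,O}, and bounds of this kind are a known obstruction to the control of dissipative equations \cite{FZ,GI}. Equation \eqref{eq} is reversible and has no maximum principle, so we rely on the balance of momentum instead.

Our positive results are not claimed in the $H^1$ norm. For $d=2,3$ the obstruction is proved only for bounded $\omega$ and in the weighted norm.

Section 2 collects the facts we need about the evolution. Section 3 contains the positive results. Section 4 contains the negative ones and ends with the two equivalences above.

\section{Preliminaries}

We write $\|\cdot\|$ for the norm of $L^2$ and $\|\cdot\|_\mu$ for that of $L^2_\mu$, and we set $\|\phi\|_\Sigma=\|\phi\|_{H^1}+\|x\phi\|$. Note that
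\begin{equation}\label{interp}
\|\phi\|_\mu^2\le\|\phi\|\,\|\mu\phi\|,
\end{equation}
and that $\nabla G=-c_d\,x/|x|^d$ with $c_d>0$.

\subsection{Existence of dynamics}

\begin{lemma}\label{coulomb}
For $u,v\in\Sigma$ we have
\begin{equation}\label{c1}
|G*(u\bar v)|\le C\mu\,\|u\|\,\|v\|_\Sigma,\qquad
|\nabla G*|u|^2|\le C\|u\|^{3-d}\|\nabla u\|^{d-1}.
\end{equation}
If $d\le2$, then
\begin{equation}\label{c2}
|G*|u|^2|\le C\mu\,\|u\|_\mu^2+C\|u\|^{3/2}\|\nabla u\|^{1/2}.
\end{equation}
If $d=3$, then
\begin{equation}\label{c3}
\|(G*|u|^2)u\|\le C\|u\|_{L^3}^2\|u\|,\qquad
\|(\nabla G*|u|^2)u\|\le C\|u\|_{L^3}^2\|\nabla u\|.
\end{equation}
\end{lemma}

\begin{proof}
For $d=1$ use $|x-y|\le\mu(x)\mu(y)$. For $d=2$ use in addition $|G(x)|\le C(|x|+|x|^{-1/2})$ and $\int|x-y|^{-1}|v(y)|^2dy\le2\|v\|\|\nabla v\|$. For $d=3$, \eqref{c1} follows from Hardy's inequality. The Hardy--Littlewood--Sobolev inequality gives $\|G*|u|^2\|_{L^6}\le C\|u\|\|u\|_{L^3}$ and $\|\nabla G*|u|^2\|_{L^3}\le C\|u\|_{L^3}^2$, and \eqref{c3} follows.
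\end{proof}

Let $W(t,x)$ be real, with $W/\mu$ and $\nabla W$ bounded. For data in $\Sigma$ and $f\in L^1(0,T;\Sigma)$, the linear equation
\begin{equation}\label{lin}
iu_t=-\Delta u+Wu+f
\end{equation}
has a unique solution in $C([0,T];\Sigma)$. It satisfies, in integrated form and in both time directions,
\begin{equation}\label{apriori}
\begin{gathered}
\tfrac{d}{dt}\|u\|\le\|f\|,\qquad
\tfrac{d}{dt}\|\nabla u\|\le\|u\nabla W\|+\|\nabla f\|,\\
\tfrac{d}{dt}\|xu\|\le2\|\nabla u\|+\|xf\|.
\end{gathered}
\end{equation}
These facts are standard for bounded $W$, see \cite{Ca}. The general case follows by truncation, since \eqref{apriori} involves only $\nabla W$.

\begin{lemma}\label{wp}
For $u_0\in\Sigma$ and $f\in L^1(0,T;\Sigma)$, problem \eqref{eq}--\eqref{ini} has a unique solution in $C([0,T];\Sigma)$.
\end{lemma}

\begin{proof}
Map $u$ to the solution of \eqref{lin} with $W=\alpha+\kappa G*|u|^2$. By \eqref{c1} and \eqref{apriori}, for short times this map preserves a ball of $L^\infty_t\Sigma$ and is a contraction for the $L^\infty_tL^2$ distance. Hence there is a unique local solution, which continues while its $\Sigma$ norm is bounded.

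By \eqref{apriori}, $\|u\|$ is bounded and it suffices to bound $\|\nabla u\|$. For $d\le2$ this follows from \eqref{c1} and Gronwall's lemma. For $d=3$ we have $|G*|u|^2|\le C\|u\|\|\nabla u\|$. So the energy $\mathcal E=\|\nabla u\|^2+\frac\kappa2\int(G*|u|^2)|u|^2$ satisfies $\mathcal E\ge\frac12\|\nabla u\|^2-C$, and the energy identity gives $|\mathcal E'|\le C(1+\|f\|_{H^1})\|\nabla u\|$.
\end{proof}

\subsection{Balance of charge and momentum}

For a solution of \eqref{lin}, put $\rho=|u|^2$ and $j=2\im(\bar u\nabla u)$. Then
\begin{align}
\rho_t+\operatorname{div}j&=2\im(\bar uf),\label{charge}\\
j_t+4\operatorname{div}\re(\nabla u\otimes\nabla\bar u)&=\nabla\Delta\rho-2\rho\nabla W+2\re(\bar f\nabla u-\bar u\nabla f).\label{momentum}
\end{align}
By the usual regularization, \eqref{charge} can be tested against Lipschitz functions, and \eqref{momentum} against vector fields that are bounded together with three derivatives.

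\subsection{Strong fields over short times}

Let $V(s,x)$ be real and smooth on $[0,S]\times\R^d$, with bounded $x$--derivatives of every positive order. For $0<h\le1$, let $U_h(s,s')$ be the propagator of $ih\,w_s=-h^2\Delta w+Vw$. In the time variable $t=hs$ this is \eqref{lin} with $W=h^{-2}V$ and $f=0$.

\begin{lemma}\label{semi}
Fix $\phi\in\Sigma$ and $s_0\in[0,S]$, and put $w(s)=U_h(s,s_0)\phi$.
\begin{itemize}
\item[(a)] $\|w\|+\|xw\|+h\|\nabla w\|\le C$, uniformly in $s$ and $h$.
\item[(b)] Let $Z(s,x)$ solve $\ddot Z=-2\nabla V(s,Z)$ with $Z(s_0)=x$ and $\dot Z(s_0)=0$. If $\chi$ is continuous and $|\chi|\le C\mu$, then for each $s$
\[
\lim_{h\to0}\int\chi\,|w(s)|^2=\int\chi(Z(s,x))\,|\phi(x)|^2dx.
\]
\item[(c)] If $d=3$, then $h\int_0^S\|w(s)\|_{L^3}^2ds\le Ch^{1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Claim (a) follows from \eqref{apriori}. The Wigner measure of the fixed function $\phi$ is $|\phi|^2dx\otimes\delta_{\xi=0}$, and it is transported by the Hamiltonian flow of $|\xi|^2+V$ \cite{LP}. The bounds in (a) exclude any loss at large $\xi$ or $x$, also with the weight $\mu$. This gives (b).

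By Fujiwara's theorem \cite{F} for potentials with bounded derivatives of order at least two, there is $\delta>0$, independent of $h$, such that $\|U_h(s,s')\|_{L^1\to L^\infty}\le C(h|s-s'|)^{-3/2}$ for $|s-s'|\le\delta$. The resulting Strichartz estimate reads $h\int_0^S\|w\|_{L^3}^4ds\le C$. The Cauchy--Schwarz inequality gives (c).
\end{proof}

\section{Controllability}

The result of this section is the following. We prove it after treating a classical and a linear problem.

\begin{theorem}\label{positive}
Assume that either $\kappa<0$ and $d\le3$, or $\kappa>0$, $d=1$ and $\omega$ is unbounded both above and below. Then \eqref{eq} is approximately controllable in $L^2_\mu$ in every time $T>0$. The controls can be taken with support in a compact subset of $\omega$.
\end{theorem}

\subsection{Classical system}

Given $S>0$ and a real $\sigma\in C_c^\infty((0,S)\times\omega)$, put $V=\kappa\,G*\sigma^2$. This potential satisfies the hypotheses of Lemma \ref{semi}. Let $X(s,x)$ solve
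\[
\ddot X=-2\nabla V(s,X),\qquad X(0)=x,\quad \dot X(0)=0.
\]
We say that $\sigma$ \emph{sweeps} the ball $\{|x|\le R\}$ if $\sigma(S-s)=\sigma(s)$ and each trajectory $X(\cdot,x)$ with $|x|\le R$ meets $\omega$.

\begin{lemma}\label{sweep}
Under the assumptions of Theorem \ref{positive}, there are arbitrarily large $R$ for which some $\sigma$ sweeps $\{|x|\le R\}$ and satisfies $|X(S,x)|\le5|x|$ for $|x|\ge R$.
\end{lemma}

\begin{proof}
We first use a time independent profile $\sigma_0\in C_c^\infty(\omega)$.

Let $\kappa<0$ and $B(x_0,2r)\subset\omega$. Take $\sigma_0$ radial about $x_0$ with $\sigma_0(x_0)\neq0$. Then $V$ is radial about $x_0$, and its radial derivative is positive away from $x_0$. A particle released at rest falls straight towards $x_0$. If $|x|\le R$, it reaches $\overline B(x_0,r)$ before a time $S=S(R)$. Conservation of energy gives $|X(s,x)-x_0|\le|x-x_0|$ for all $x$.

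Let $\kappa>0$ and $d=1$. Choose a large $R$ with $-R\in\omega$, and take $\sigma_0$ supported in $\omega\cap(R,\infty)$ with $\kappa\int\sigma_0^2=2$. Then $X(s,x)=x-s^2$ for $x\le R$, and $|X(s,x)-x|\le s^2$ for all $x$. With $S^2=3R$, every point of $[-R,R]$ passes through $-R$.

In both cases $|X(S,x)|\le4|x|$ for $|x|\ge R$, if $R$ is large. Now set $\sigma=\vartheta(s)\sigma_0(x)$, where $\vartheta\in C_c^\infty(0,S)$ is symmetric and $0\le\vartheta\le1$. The force is bounded and Lipschitz. So as $\vartheta\to1$ in $L^1$, the trajectories converge to the previous ones uniformly on $[0,S]\times\R^d$, and the lemma follows.
\end{proof}

\subsection{Linear system}

Fix $\sigma$ sweeping $\{|x|\le R\}$. For small $h$ we work on the interval $I_h=[T-hS,T]$, and we write $s=S+(t-T)/h\in[0,S]$.

\begin{lemma}\label{linear}
Let $\phi,u_T\in\Sigma$. There are $\chi\in C_c^\infty(\omega)$, independent of $h$, and solutions of
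\[
iw_t=-\Delta w+h^{-2}V(s,x)w+g\quad\text{on }I_h,\qquad w(T-hS)=\phi,
\]
such that
\begin{equation}\label{wbounds}
\|w\|+\|xw\|+h\|\nabla w\|\le C,\qquad \|g\|+\|xg\|+h\|\nabla g\|\le C/h.
\end{equation}
As $h\to0$ we have $\int_{I_h}\|(1-\chi)g\|\,dt\to0$ and, if $d=3$, $\int_{I_h}\|w\|_{L^3}^2dt\to0$. Moreover,
\begin{equation}\label{tails}
\limsup_{h\to0}\|w(T)-u_T\|_\mu\le\Big(\int_{|x|>R}\mu(X(S,x))|\phi|^2\Big)^{1/2}+\Big(\int_{|x|>R}\mu|u_T|^2\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
By compactness we can choose finitely many nonnegative $\eta_k\in C_c^\infty(\R^d)$, open intervals $J_k\subset(0,S)$, and $\chi\in C_c^\infty(\omega)$ with two properties. The sum $\eta=\sum\eta_k$ is at most $1$ and equals $1$ on $\{|x|\le R\}$. Also, $\chi(X(s,x))=1$ on $J_k\times\supp\eta_k$.

Take smooth $\theta_k$ with $\theta_k(0)=1$, $\theta_k(S)=0$ and $\supp\theta_k'\subset J_k$. Define
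\begin{align*}
w&=U_h(s,0)(1-\eta)\phi+\sum_k\big[\theta_k(s)U_h(s,0)\eta_k\phi+\theta_k(S-s)U_h(s,S)\eta_ku_T\big],\\
g&=\frac ih\sum_k\big[\theta_k'(s)U_h(s,0)\eta_k\phi-\theta_k'(S-s)U_h(s,S)\eta_ku_T\big].
\end{align*}
The equation and the initial condition hold. The bounds \eqref{wbounds} and the $L^3$ statement follow from Lemma \ref{semi}(a),(c).

By the symmetry of $\sigma$, the trajectory at rest at $x$ at time $S$ is $X(S-s,x)$. Lemma \ref{semi}(b) therefore gives $h\|(1-\chi)g\|\to0$ for each $s$, and dominated convergence applies. Finally,
\[
w(T)-u_T=U_h(S,0)(1-\eta)\phi-(1-\eta)u_T,
\]
so Lemma \ref{semi}(b) with the test function $\mu$ gives \eqref{tails}.
\end{proof}

\subsection{Non linear system}

It remains to produce the potential $h^{-2}V$ through the nonlocal term.

\begin{proof}[Proof of Theorem \ref{positive}]
Let $u^0$ be the solution of \eqref{eq}--\eqref{ini} with $f=0$, and put $\phi=u^0(T)$. By Lemma \ref{sweep} we can fix $R$ and $\sigma$ so that the right side of \eqref{tails} is smaller than $\eps$. Take $w,g,\chi$ from Lemma \ref{linear} and set
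\[
\beta(t,x)=h^{-1}\sigma(s,x)\,e^{ix_1/h^2}.
\]
On $I_h$ we solve
\begin{equation}\label{veq}
iv_t=-\Delta v+\alpha v+\kappa(G*|v+\beta|^2)v+\chi g,\qquad v(T-hS)=u^0(T-hS).
\end{equation}
As in Lemma \ref{wp}, the solution exists while $\|\nabla v\|$ stays bounded, and $\|v\|\le C$.

The potential in \eqref{veq} equals $h^{-2}V+\alpha+\kappa G*|v|^2+Q$, where $Q=2\kappa\re G*(\beta\bar v)$. We have $G\in L^2_{\rm loc}$, $\nabla G\in L^{6/5}_{\rm loc}$ and $H^1\subset L^6$, and $\sigma$ has compact support. Hence
\begin{equation}\label{Q}
|Q|\le Ch\,\mu\,\|v\|_{H^1},\qquad|\nabla Q|\le Ch^{-1}\|v\|_{H^1}.
\end{equation}
For the first bound we integrated the oscillating factor of $\beta$ by parts once.

Fix $K\ge1$ and consider the maximal initial subinterval of $I_h$ on which $h\|\nabla v\|\le K$. There $\|xv\|\le C_K$ by \eqref{apriori}. Put $\lambda(t)=\|v\|_{L^3}^2$ if $d=3$, and $\lambda=0$ otherwise. By \eqref{c2}, \eqref{c3} and \eqref{Q},
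\[
\tfrac d{dt}\|v-w\|\le C_Kh^{-1/2}+C\lambda+\|(1-\chi)g\|.
\]
If $d=3$, the Gagliardo--Nirenberg inequality gives $\lambda\le2\|w\|_{L^3}^2+C_Kh^{-1}\|v-w\|$. The interval has length at most $hS$, and $u^0(T-hS)\to\phi$. Gronwall's lemma thus shows that on this subinterval
\begin{equation}\label{close}
\sup\|v-w\|\to0,\qquad\int\lambda\,dt\to0\qquad(h\to0).
\end{equation}
On the other hand, \eqref{c1}, \eqref{c3}, \eqref{apriori}, \eqref{wbounds} and \eqref{Q} give
\[
\tfrac d{dt}\|\nabla v\|\le Ch^{-2}+C(h^{-1}+\lambda)\|\nabla v\|,
\]
with $C$ independent of $K$. So $h\|\nabla v\|\le K_0$ for small $h$, with $K_0\geq1$ independent of $K$. Choosing $K=2K_0$ shows that the subinterval is all of $I_h$. By \eqref{close} and \eqref{interp}, $\|v(T)-w(T)\|_\mu\to0$.

Let $u=u^0$ before $T-hS$, and $u=v+\beta$ on $I_h$. Then $u$ solves \eqref{eq}--\eqref{ini}, with $f=0$ before $T-hS$ and
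\[
f=\chi g+i\beta_t+\Delta\beta-(\alpha+\kappa G*|u|^2)\beta\quad\text{on }I_h.
\]
For each $h$, this function belongs to $L^\infty(0,T;\Sigma)$ and is supported in a compact subset of $\omega$. Since $\beta(T)=0$, we obtain $\|u(T)-u_T\|_\mu<\eps$ for small $h$.
\end{proof}

\section{Non controllability for repulsive interactions}

In Subsections 4.1 and 4.2 we assume $\kappa>0$. We first treat bounded control regions in the weighted norm, for $d\le3$. We then treat half--lines in $L^2$.

\subsection{Bounded control regions}

\begin{theorem}\label{weighted}
Let $\kappa>0$, $d\le3$, and let $\omega$ be bounded.
\begin{itemize}
\item[(a)] Let $T,\eps>0$ and $u_0=\eps\mu^{-3}$. There is $c>0$ such that $\|u(T)\|_\mu\ge c$ for every control.
\item[(b)] Let $\alpha=0$. There are data $u_0\in C_c^\infty(\R^d)$, arbitrarily small in $\Sigma$, and constants $c=c(u_0)>0$ such that $\|u(T)\|_\mu^2\ge c(1+T)$ for every $T>0$ and every control.
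\end{itemize}
\end{theorem}

We use a virial identity with a convex weight that vanishes on $\omega$. Its dispersive term has no sign. As in the test function method \cite{MP}, the nonlinearity absorbs that term up to an additive constant.

Define $a_0$ on $[0,\infty)$ by
\[
a_0=0\ \text{ on }[0,1],\qquad a_0''(r)=(r-1)_+^8\,r^{-11},
\]
and put $a_\ell(x)=\ell a_0(|x|/\ell)$ for $\ell>0$. This function is jointly convex in $(\ell,x)$, vanishes for $|x|\le\ell$, and satisfies $0\le a_\ell\le C|x|$. For real $w\in H^1$ let
\begin{align*}
\cQ_\ell(w)&=4\int D^2a_\ell(\nabla w,\nabla w)\\
&\quad+\kappa c_d\iint\frac{(\nabla a_\ell(x)-\nabla a_\ell(y))\cdot(x-y)}{|x-y|^d}\,w(x)^2w(y)^2dx\,dy.
\end{align*}
Both integrands are nonnegative.

\begin{lemma}\label{absorb}
For every real $w\in H^1(\R^d)$,
\[
\int|\Delta^2a_\ell|\,w^2\le\cQ_\ell(w)+C_d\,\kappa^{-1}\ell^{d-7}.
\]
\end{lemma}

\begin{proof}
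The substitution $w=\ell^{-2}w_1(x/\ell)$ reduces the claim to $\ell=1$. On $\{|x|>1\}$ put $\delta=|x|-1$. Then $D^2a_1\ge c\lambda(\delta)$ and $|\Delta^2a_1|\le Ce(\delta)$, where
\[
(\lambda,e)=(\delta^9,\delta^6)\ \text{ for }\delta\le1,\qquad(\lambda,e)=(\delta^{-3},\delta^{-3})\ \text{ for }\delta\ge1.
\]
Decompose $\{|x|>1\}$ into Whitney cubes. On a cube $D$ of side $r$, $\delta$ is comparable to $r$. Let $m=\int_Dw^2$.

If $d=2,3$, the part of the double integral over $D\times D$ is at least
\begin{equation}\label{cube}
c\kappa\lambda(r)\iint_{D\times D}|x-y|^{2-d}w(x)^2w(y)^2\ge c\kappa\lambda(r)\,r^{2-d}m^2.
\end{equation}
By Young's inequality, $\int_D|\Delta^2a_1|w^2\le Ce(r)m$ exceeds this by at most $C\kappa^{-1}r^{d-2}e(r)^2/\lambda(r)$.

If $d=1$, we have $|a_1''''|\le C\delta^{-2}a_1''$. Either $\int_D|a_1''''|w^2\le4\int_Da_1''|w'|^2$, and there is nothing to absorb, or $\int_D|w'|^2\le Cr^{-2}m$. In the second case $w^2\le Cm/r$ on $D$. At least half of the mass $m$ then lies at distance $\ge cr$ from any given point, so \eqref{cube} holds again.

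The sum of the excesses is at most $C\kappa^{-1}\int_{|x|>1}e^2\lambda^{-1}\delta^{-2}dx$. The integrand is $\delta$ for $\delta\le1$ and $\delta^{-5}$ for $\delta\ge1$, so the integral is finite.
\end{proof}

\begin{lemma}\label{virial}
Let $\ell\in C^2([0,T])$ satisfy $\omega\subset\{|x|<\ell(t)\}$ and $\ell''\le-2\|\nabla\alpha\|_{L^\infty}$. For every controlled solution, $I(t)=\int a_{\ell(t)}|u(t)|^2$ satisfies
\[
I''(t)\ge-C_d\,\kappa^{-1}\ell(t)^{d-7}.
\]
\end{lemma}

\begin{proof}
Write $a=a_{\ell(t)}$. The control does not contribute when \eqref{charge} and \eqref{momentum} are tested against $a$ and its derivatives. Thus
\begin{equation}\label{Iprime}
I'=\int\big(\ell'\,\partial_\ell a\,\rho+\nabla a\cdot j\big).
\end{equation}
Where $u\ne0$ we have $4D^2a(\nabla u,\nabla\bar u)=4D^2a(\nabla|u|,\nabla|u|)+D^2a(j,j)/\rho$, and $\nabla u=0$ almost everywhere on $\{u=0\}$. Differentiating \eqref{Iprime} and symmetrizing the Coulomb term, we find
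\begin{align*}
I''&=\int_{u\neq0}\Big(\ell'^2\,\partial_\ell^2a\,\rho+2\ell'\,\nabla\partial_\ell a\cdot j+\frac{D^2a(j,j)}{\rho}\Big)
+\int\big(\ell''\partial_\ell a-2\nabla a\cdot\nabla\alpha\big)\rho\\
&\quad+\cQ_\ell(|u|)-\int\Delta^2a\,\rho.
\end{align*}
The first integral is nonnegative by joint convexity. With $r=|x|/\ell$, convexity of $a_0$ gives $a_0(r)\le(r-1)a_0'(r)$. Hence $\partial_\ell a=a_0-ra_0'\le-|\nabla a|$, and the second integral is nonnegative too. Lemma \ref{absorb} bounds the rest.
\end{proof}

\begin{proof}[Proof of Theorem \ref{weighted}]
Since $I\le C\|u\|_\mu^2$, it suffices to bound $I(T)$ from below.

(a) Take $\ell=2L-\|\nabla\alpha\|_{L^\infty}t^2$, with $L$ so large that $\ell\ge L$ on $[0,T]$ and $\omega\subset\{|x|<L\}$. The datum is real and $\ell'(0)=0$, so $I'(0)=0$. Also $I(0)\ge c\eps^2L^{d-5}$. Therefore
\[
I(T)\ge c\eps^2L^{d-5}-C\kappa^{-1}T^2L^{d-7},
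\]
which is positive for a large $L$ independent of the control.

(b) Take $\ell=L+t$ and $u_0=\eps L^{-1}e^{3ix_1}\phi(x-3Le_1)$, where $\phi\ne0$ is real, smooth and supported in the unit ball. Then $\|u_0\|_\Sigma\le C\eps$ and $j(0)=6\rho(0)e_1$. For large $L$ we have $2\le|x|/L\le4$ and $x_1/|x|\ge5/6$ on $\supp u_0$. The integrand in \eqref{Iprime} at $t=0$ is then at least $(5-4)a_0'\rho$, so $I'(0)\ge c\eps^2L^{-2}$. By Lemma \ref{virial}, for all $t$,
\[
I'(t)\ge c\eps^2L^{-2}-C\kappa^{-1}L^{d-6}.
\]
This is positive for large $L$, because $d\le3$. Since $I(0)>0$, the claim follows.
\end{proof}

\begin{remark}
The argument also applies to solutions in $C([0,T];\Sigma)$ when the Coulomb term is replaced by the defocusing term $|u|^2u$. The double integral becomes $\int\Delta a\,\rho^2$, so
\[
I''\ge-\int_{|x|>\ell}\frac{(\Delta^2a)^2}{4\Delta a}=-C\ell^{d-5}.
\]
With $\ell$ as in (a) and $u_0=\eps L^{-1}\phi(x-6Le_1)$ we get $I(T)\ge c\eps^2L^{-1}-CT^2L^{d-5}>0$ for large $L$. Thus, for bounded $\omega$ and $d\le3$, the defocusing cubic equation in $\R^d$ is not approximately controllable in $L^2_\mu$ in any time. This contrasts with the result of \cite{NX} on the circle.
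\end{remark}

\subsection{Half--lines}

The preceding proof says nothing about the $L^2$ norm, since a tiny charge moving very fast could carry the whole moment $I(T)$. On the line we can overcome this.

\begin{theorem}\label{line}
Let $d=1$, $\kappa>0$, $\omega\subset(-\infty,0)$ and $T,B>0$. Let $u$ be any controlled solution with $\|u(0)\|\le B$ and $\|u(T)\|\le B$.
\begin{itemize}
\item[(a)] We have $\sup_{0\le t\le T}\int_1^\infty|u|^2dx\le C$, where $C$ depends only on $\kappa$, $T$, $B$ and $\|\alpha'\|_{L^\infty}$.
\item[(b)] Suppose also that $u_0\in H^k$ for all $k$. For every $n$ there is $C_n$, depending on $u_0$ but not on the control, such that
\[
\|u_0\|_{L^2(L,\infty)}\le C_n\big(\|u(T)\|+L^{-n}\big)\qquad\text{for all }L\ge1.
\]
\end{itemize}
In particular, for $u_0=\eps\mu^{-3}$ with $\eps>0$, the infimum of $\|u(T)\|$ over all controls is positive.
\end{theorem}

The main step shows that a bound $A$ for the charge to the right of a suitable curve improves to $A/2$ slightly further to the right. It uses three known devices: the accelerated frame of Avron and Herbst \cite{AH}, the splitting into incoming and outgoing waves of Enss \cite{E}, and frequency truncation of a Morawetz estimate as in \cite{CKSTT}.

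Multiplying $u$ and $f$ by a constant, we assume $\kappa=2$. We enlarge $B$ so that $B\ge1+\|\alpha'\|_{L^\infty}$. Constants may depend on $B$ and $T$. Write
\[
\|\phi\|_{>c}=\|\phi\|_{L^2(c,\infty)},\qquad F[\phi](x)=\int_x^\infty|\phi|^2,\qquad M(t)=\|u(t)\|^2.
\]
The force in \eqref{eq}, that is, minus the derivative of the total potential, is
\[
\sgn*|u|^2-\alpha'=M-2F[u]-\alpha'.
\]

Fix an even $\vi\in C_c^\infty(-2,2)$ with $0\le\vi\le1$ and $\vi=1$ on $[-1,1]$. Write $1-\vi=g^++g^-$, with $g^\pm$ supported in $\{\pm\xi\ge1\}$. For a symbol $m$, put $m_p=m(-i\partial_x/p)$. The \emph{spectrum} of a function is the support of its Fourier transform in $x$.

\begin{lemma}\label{tools}
Let $p\ge1$, $p\lambda\ge1$, $c\in\R$, $n\ge1$, and put $\epsilon=C_n(p\lambda)^{-n}$ with $C_n$ large enough. Let $m$ be one of $\vi$, $\xi\vi$, $g^\pm$, and let $W$ be real and Lipschitz in $x$. Then
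\begin{align}
\|m_p\phi\|_{>c+\lambda}&\le C\|\phi\|_{>c}+\epsilon\|\phi\|,\label{t1}\\
\|[m_p,W]\phi\|_{>c+\lambda}&\le Cp^{-1}\|W_x\|_{L^\infty(c,\infty)}\|\phi\|_{>c}+\epsilon\|W_x\|_{L^\infty}\|\phi\|,\label{t2}\\
\|m_p\cS\|_{>c+\lambda}&\le\epsilon p\|\cS\|_{H^{-1}}\qquad\text{if }\supp\cS\subset(-\infty,c].\label{t3}
\end{align}
Suppose further that $y\in C([0,T];\Sigma)$ has spectrum in $\{\pm\xi\ge p\}$ and solves $iy_t+y_{xx}=Wy+\cR$. Then, with $t_+=T$ and $t_-=0$,
\begin{equation}\label{t4}
\sup_t\|y\|_{>c+\lambda}\le\|y(t_\pm)\|+2\int_0^T\|\cR\|_{>c}\,dt+\epsilon\lambda^{-1}\sup_t\|y\|.
\end{equation}
\end{lemma}

\begin{proof}
The kernel of $m_p$ is $pk(p(x-x'))$, and $xk(x)$ is a Schwartz function because $m'\in C_c^\infty$. Split $\phi$ at $c$. Then \eqref{t1} and \eqref{t2} follow from $L^2$ boundedness and Schur's test, and \eqref{t3} follows by duality.

For \eqref{t4}, let $b$ increase from $0$ to $1$ on $[c,c+\lambda]$, with $b'=\gamma^2$ and $\gamma$ a rescaled smooth bump. By \eqref{charge},
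\[
\frac d{dt}\int b|y|^2=\frac1\pi\int\xi\,|\widehat{\gamma y}|^2d\xi+2\im\int b\,\bar y\cR.
\]
Since $\hat\gamma$ decays rapidly, the part of the first integral over $\{\pm\xi<0\}$ is at most $C_n\lambda^{-2}(p\lambda)^{-2n}\|y\|^2$ in absolute value. The other part has the sign $\pm$. Integrating between $t$ and $t_\pm$ gives \eqref{t4}.
\end{proof}

For $A\ge B$, we call $Y\in C^2([0,T])$ a \emph{barrier of level $A$} if
\[
Y\ge0,\qquad\ddot Y=2(M-A)_+,\qquad\|u(t)\|^2_{>Y(t)}\le A\qquad\text{on }[0,T].
\]
The acceleration is chosen to cancel the field of the charge in excess of $A$. Indeed, $v(t,x)=e^{-i\dot Yx/2}u(t,x+Y)$ solves $iv_t+v_{xx}=\widetilde Wv$ for $x>0$, with $\widetilde W$ real and
\[
-\widetilde W_x=e(t)-2F[v]-\alpha'(x+Y),\qquad e=\min(M,A).
\]
Put $\ell=A^{-1/12}$ and $z=\chi(x/\ell)v$, where $\chi$ is smooth, $0\le\chi\le1$, $\chi=0$ near $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Then on the whole line
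\begin{equation}\label{zeq}
iz_t+z_{xx}=Wz+\cS,\qquad-W_x=e-2F[z]-\alpha'(x+Y),
\end{equation}
where $W$ is normalized by $W=\widetilde W$ for $x\ge\ell$. The source is $\cS=(\widetilde W-W)z+[\partial_x^2,\chi(x/\ell)]v$. We have
\begin{equation}\label{zbounds}
\begin{gathered}
\|z\|^2\le e\le A,\qquad\|z(0)\|,\|z(T)\|\le B,\qquad|W_x|\le2A,\\
\supp\cS\subset[0,\ell],\qquad\|\cS\|_{H^{-1}}\le CA^2.
\end{gathered}
\end{equation}
None of these bounds involves the control.

\begin{lemma}\label{halving}
There is $A_0=A_0(B,T)$ such that every barrier $Y$ of level $A\ge A_0$ satisfies
\[
\|u(t)\|^2_{>Y(t)+10A^{-1/12}}\le A/2\qquad\text{for all }t\in[0,T].
\]
\end{lemma}

\begin{proof}
We must show that $\|z\|^2_{>10\ell}\le A/2$. We use Lemma \ref{tools} with $\lambda=\ell$ and frequencies comparable to $A^{5/4}$. Its error terms are then $O(A^{-n})$ for every $n$, and we call such terms negligible. Write $z_p=\vi_pz$ and $z^p=z-z_p$.

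\medskip\noindent\emph{Step 1: the fast part has bounded charge.}
Let $A^{5/4}\le p\le256A^{5/4}$, $q=16p$ and $c\ge\ell$. Split $W=W_0+W_1$, where
\[
-\partial_xW_0=e-2F[z_p].
\]
Since $\partial_x^2W_0=-2|z_p|^2$, the spectrum of $W_0$ lies in $[-4p,4p]$. Also $|\partial_xW_1|\le CA$ everywhere, and
\begin{equation}\label{W1}
|\partial_xW_1|\le4\sqrt A\,\|z^p\|_{>c}+B\qquad\text{on }(c,\infty).
\end{equation}
Let $m\in\{\vi,g^\pm\}$. The symbol of $m_q$ is constant on $[-16p,16p]$, so $[m_q,W_0]z_p=0$. Hence $y=m_qz$ solves $iy_t+y_{xx}=Wy+\cR$ with
\[
\cR=[m_q,W]z+m_q\cS=[m_q,W]z^p+[m_q,W_1]z_p+m_q\cS.
\]
By \eqref{t2}, \eqref{t3} and \eqref{W1},
\begin{equation}\label{R}
\|\cR\|_{>c+\ell}\le C\frac Ap\big(1+\|z^p\|_{>c}\big).
\end{equation}
Applying \eqref{t4} to $g^\pm_qz$ and adding, we obtain
\[
\sup_t\|z^{16p}\|_{>c+2\ell}\le C+CA^{-1/4}\sup_t\|z^p\|_{>c}.
\]
Start from $p=A^{5/4}$, $c=\ell$ and $\|z^p\|\le\sqrt A$, and apply this twice. The result is
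\begin{equation}\label{fast}
\sup_t\|z^p\|_{>5\ell}\le C\qquad\text{for }p=256A^{5/4}.
\end{equation}

From now on $p$ has this value, $q=16p$, and $y=z_q$, with corresponding remainder $\cR$. Then $y=z_p+\zeta$ and $z^q=z^p-\zeta$, where $\zeta=\vi_qz^p$. By \eqref{t1}, \eqref{R} and \eqref{fast},
\begin{equation}\label{small}
\|\zeta\|_{>6\ell}+\|z^q\|_{>6\ell}+p^{-1}\|\zeta_x\|_{>6\ell}\le C,\qquad\|\cR\|_{>6\ell}\le CA/p.
\end{equation}

\medskip\noindent\emph{Step 2: momentum of the slow part.}
Let $b$ be a fixed smooth nondecreasing function of $x/\ell$, with $b=0$ for $x\le8\ell$, $b=1$ for $x\ge11\ell$, and $b'\ge1/(4\ell)$ on $J=[9\ell,10\ell]$. Put
\[
\cQ(t)=4\int b'|y_x|^2+\iint|b(x)-b(x')|\,|y(x)|^2|y(x')|^2dx\,dx'.
\]
We claim that
\begin{equation}\label{morawetz}
\int_0^T\cQ\,dt\le CA^{5/4}.
\end{equation}
Let $P=2\im\int b\,\bar yy_x$. At $t=0$ and $t=T$ we have $|P|\le4qB^2\le CA^{5/4}$. So it suffices to prove $P'\ge\cQ-CA^{5/4}$. By \eqref{momentum},
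\begin{equation}\label{Pprime}
P'=4\int b'|y_x|^2-\int b'''|y|^2-2\int bW_x|y|^2+\re\int\bar\cR\,(4by_x+2b'y).
\end{equation}
The second term is $O(\ell^{-3}A)=O(A^{5/4})$. For the last two we use the following fact. If $\phi\in L^1$ has spectrum in $\{|\xi|\ge2p\}$, then
\begin{equation}\label{osc}
\Big|\int b\phi\Big|=\Big|\int(b-\vi_pb)\phi\Big|\le C_n(p\ell)^{-n}\|\phi\|_{L^1}.
\end{equation}

\emph{The force term.} Since $e\ge\|z\|^2\ge\|y\|^2$,
\[
-W_x\ge\sgn*|y|^2-B-2(F[z]-F[y]).
\]
After symmetrization, $2\int b\,(\sgn*|y|^2)|y|^2$ is the double integral in $\cQ$. The constant $B$ contributes $O(A)$. By \eqref{small}, on $\supp b$,
\[
F[z]-F[y]=\Psi+O(1),\qquad\Psi(x)=2\re\int_x^\infty\bar z_pz^q=O(\sqrt A).
\]
The $O(1)$ term contributes $O(A)$. Everywhere $|\Psi|\le2A$. The function $\Psi'\in L^1$ has spectrum in $\{|\xi|\ge14p\}$, and so does $\Psi$, because it vanishes at $+\infty$. By \eqref{osc}, $\int b|z_p|^2\Psi$ is negligible. Finally $\int b\,\big||y|^2-|z_p|^2\big|\le C\sqrt A$ by \eqref{small}. Altogether,
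\[
\int b|y|^2\,(F[z]-F[y])=O(A).
\]

\emph{The remainder term.} By \eqref{small}, the contributions of $b'y$ and $b\zeta_x$ are $O(A)$. The contribution of $\vi_q\cS$ is negligible. It remains to bound $\int b\,\overline{\cR_0}\,\partial_xz_p$, where $\cR_0=[\vi_q,W]z$ satisfies $\|\cR_0\|\le CA^{3/2}/p$. By \eqref{osc}, we may replace $\cR_0$ by $\vi_{4p}\cR_0$ with a negligible error. Both $z^q$ and $W_0z^q$ have spectrum in $\{|\xi|\ge12p\}$, so
\[
\vi_{4p}\cR_0=\vi_{4p}(Wz^q)=[\vi_{4p},W_1]z^q.
\]
By \eqref{t2}, \eqref{W1}, \eqref{fast} and \eqref{small}, its norm on $(7\ell,\infty)$ is at most $C\sqrt A/p$. Since $\|\partial_xz_p\|\le2p\sqrt A$, this contribution is also $O(A)$. Inserting these bounds in \eqref{Pprime} proves \eqref{morawetz}.

\medskip\noindent\emph{Step 3: moving a charge of order $A$ across $J$ costs momentum of order $A^{4/3}$.}
For $\nu\ge\ell^{-3}$ and $x_0\in J$ we have the uncertainty inequality
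\begin{equation}\label{uncert}
\nu^{2/3}\int_J|y|^2\le C\int_J\big(|y_x|^2+\nu|x-x_0|\,|y|^2\big).
\end{equation}
The part of the left side where $|x-x_0|\ge\nu^{-1/3}/4$ is bounded directly. The rest is bounded by Poincar\'e's inequality on a subinterval of $J$ of length $\nu^{-1/3}$ containing it.

Let $\tilde b$ increase from $0$ to $1$ on $J$, with $\tilde b'\le C/\ell$, and put $N(t)=\int\tilde b|y|^2$. Consider a time at which $N\ge A/8$. Then $\nu=\|y\|^2\ge A/8\ge\ell^{-3}$ for large $A$. Given $x'\in\R$, let $x_0$ be the point of $J$ nearest to $x'$. For $x\in J$ we have $|x-x_0|\le4\ell|b(x)-b(x')|$. Averaging \eqref{uncert} against the probability measure $\nu^{-1}|y(x')|^2dx'$ gives
\[
\nu^{2/3}\int_J|y|^2\le C\ell\cQ.
\]
Also $\int_J|y_x|^2\le\ell\cQ$. By \eqref{charge} and \eqref{small}, at such times
\[
|N'|\le C\ell^{-1}\int_J|y||y_x|+2\sqrt A\,\|\cR\|_{>6\ell}\le CA^{-1/3}\cQ+CA^{1/4}.
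\]
For large $A$ we have $N(0)\le B^2\le A/8$. Hence \eqref{morawetz} yields
\[
\sup_tN\le A/8+CA^{11/12}\le A/4.
\]
Finally $\|z\|_{>10\ell}\le N^{1/2}+\|z^q\|_{>10\ell}\le\sqrt A/2+C\le\sqrt{A/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{line}]
(a) Put $A_k=2^kA_0$ and $c_k=10\sum_{i>k}A_i^{-1/12}$, enlarging $A_0$ so that $c_0\le1$. Fix $t_0\in[0,T]$ and define
\[
Y_k(t)=c_k+2\int_{t_0}^t(t-\tau)\,(M(\tau)-A_k)_+\,d\tau.
\]
Then $Y_k\ge0$, $\ddot Y_k=2(M-A_k)_+$ and $Y_{k-1}\ge Y_k+10A_k^{-1/12}$. If $A_k\ge\sup M$, then $Y_k$ is a barrier of level $A_k$. By Lemma \ref{halving}, this property passes from $k$ to $k-1$. So $Y_0$ is a barrier of level $A_0$. Since $Y_0(t_0)\le1$, we get $\|u(t_0)\|_{>1}^2\le A_0$.

(b) Take $t_0=0$, and let $z$ be associated with the barrier $Y_0$. By \eqref{zbounds}, the quantities $\|z\|$, $\|W_x\|_{L^\infty}$ and $\|\cS\|_{H^{-1}}$ are now bounded independently of the control, and $\supp\cS\subset[0,1]$. Since $\dot Y_0(0)=0$, the function $z(0)=\chi(x/\ell)u_0(x+c_0)$ is fixed and lies in every $H^k$.

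For $L\ge1$ put $H(L)=\sup_t\|z\|_{>L}$ and $p=\sqrt L$. We use Lemma \ref{tools} with $\lambda=L$. For $m\in\{\vi,g^\pm\}$, the remainder in the equation for $y=m_pz$ satisfies
\[
\|\cR\|_{>2L}\le E(L):=CL^{-1/2}H(L)+C_nL^{-n}.
\]
For $m=g^+$, \eqref{t4} gives $\|y\|_{>3L}\le\|u(T)\|+CE(L)$. For $m=g^-$ it gives $\|y\|_{>3L}\le CE(L)$, because $\|g_p^-z(0)\|\le C_nL^{-n}$.

For $m=\vi$, let $\eta$ increase from $0$ to $1$ on $[2L,3L]$, with $\eta'\le C/L$. By \eqref{charge} and \eqref{t1},
\[
\big|\tfrac d{dt}\|\eta y\|\big|\le CL^{-1}\|y_x\|_{>2L}+\|\cR\|_{>2L}\le CE(L).
\]
So again $\|y\|_{>3L}\le\|u(T)\|+CE(L)$. Adding the three parts,
\[
H(3L)\le2\|u(T)\|+CL^{-1/2}H(L)+C_nL^{-n}.
\]
Since $H\le\sqrt{A_0}$, iterating $2n$ times gives $H(3^{2n}L)\le C_n(\|u(T)\|+L^{-n})$. As $\|u_0\|_{>L+1}\le H(L)$, this proves (b).

For the last assertion let $u_0=\eps\mu^{-3}$ and $B=1+\|u_0\|$. Either $\|u(T)\|>B$, or (b) with $n=3$ gives $c\eps L^{-5/2}\le C_3(\|u(T)\|+L^{-3})$ for all $L\ge1$. A large $L$ yields a positive lower bound independent of the control.
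\end{proof}

\subsection{The characterization}

\begin{corollary}
Let $\kappa\ne0$, let $\alpha$ be real and globally Lipschitz, let $\omega\subset\R^d$ be open and nonempty, and let $T>0$.
\begin{itemize}
\item[(a)] If $d\le3$ and $\omega$ is bounded, then \eqref{eq} is approximately controllable in $L^2_\mu$ in time $T$ if and only if $\kappa<0$.
\item[(b)] If $d=1$, approximate controllability in time $T$ in $L^2$ and in $L^2_\mu$ are equivalent. They hold if and only if $\kappa<0$ or $\omega$ is unbounded both above and below.
\end{itemize}
\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{positive}, together with $\|\cdot\|\le\|\cdot\|_\mu$. Necessity in (a) is Theorem \ref{weighted}. For (b), suppose that $\kappa>0$ and $\omega$ is bounded on one side. After a translation and possibly a reflection, $\omega\subset(-\infty,0)$. Theorem \ref{line} then excludes controllability in $L^2$, and hence in $L^2_\mu$.
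\end{proof}

\end{document}
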